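# Eigenvalue-Wise Persistence of Excitation in Reproducing Kernel Hilbert Space: Exact Threshold and Minimax Rates

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine when lower bounds on the eigenvalues of the covariance operators, with no information on the eigenvectors, guarantee learning from dependent and non-stationary data. For a class of analytic kernels on a $d$-dimensional cube, including the Gaussian kernel, bounds $\mu_i\downarrow0$ suffice if and only if $i/\log^{d-1}(1/\mu_i)$ is unbounded. In that case the online regularized algorithm converges in mean square, with no mixing or drift condition and with feedback allowed. Otherwise, there are i.i.d. data meeting the bounds from which no algorithm can learn. We also find the minimax rates that the bounds guarantee. For the Gaussian kernel we compute the exact polynomial exponent, and show that an input distribution admits a polynomial rate if and only if its eigenvalue counting function has maximal order.**

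## I. INTRODUCTION

Online regression in a reproducing kernel Hilbert space (RKHS) recovers an unknown function from one observation at a time. Its theory is well developed for independent and identically distributed (i.i.d.) data ([1]-[2]), and has been extended to convergent marginal distributions ([3]-[4]) and to mixing sequences ([5]). In identification and control, however, the inputs may never settle down, and they may react to past outputs.

In finite dimension, such data are handled by persistence of excitation (P.E.): the smallest eigenvalue of the information matrix over a time window is bounded away from zero ([6]-[7]). This condition is purely spectral, so the eigenvectors may move freely. Covariance operators in an RKHS are compact, and Zhang and Li [8] therefore proposed *eigenvalue-wise P.E.*, in which the $i$-th eigenvalue has its own positive lower bound $\mu_i$. They combined it with weak dependence and a slowly moving regularization path. The later work of Chen, Li and Zhang [9], which covers general kernels, retains slow motion and replaces the spectral condition by a lower bound in operator order. That bound constrains the eigenvectors as well. It has remained open what eigenvalues alone guarantee in infinite dimension.

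In this paper we answer this question for translation-invariant analytic kernels on $[-1,1]^d$.

- We give a necessary and sufficient condition on $(\mu_i)$ for guaranteed learning. It is the same for all kernels in the class. For $d=1$ it is the positivity required in [8]. For $d\geq2$ positivity is insufficient, and the critical decay is $\exp(-b\,i^{1/(d-1)})$.
- Above the threshold, we determine the minimax rate in the uniform norm for eigenvalue counting functions of every intermediate logarithmic order.
- For the Gaussian kernel, we find the exact minimax exponent when a fraction $\theta$ of the largest possible number of eigenvalues is excited. It equals $\theta$ for $d=1$ and $\theta/(2-\theta)$ for $d=2$.

The main tool is an inequality that bounds a function on the whole cube by its size on the data, with a constant depending on the data only through their eigenvalues. The closest earlier results come from approximation theory. Altschuler and Parrilo [10] showed that, on an algebraic variety, the approximate rank of an analytic kernel is governed by the dimension of the variety. Entropy and widths of holomorphic functions are related to pluripolarity and capacity in [11]-[12]. Remez inequalities such as [13] extend smallness from a set of prescribed geometric size. Here we need estimates that are uniform over all measures and over functions that vanish only approximately, and we obtain them from determinants. For necessity we use bounded slices of Fatou–Bieberbach domains, a classical device of complex analysis ([14]-[15]).

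Notation and symbols: $\mathscr X=[-1,1]^d$, and $\|\cdot\|_\infty$ is the uniform norm on $\mathscr X$. The letter $\rho$ denotes a Borel probability measure on $\mathscr X$, and $\|\cdot\|_\rho$ is the $L^2(\rho)$ norm. The $i$-th largest eigenvalue of a positive compact operator $A$ is $\lambda_i(A)$. We write $x_+=\max\{x,0\}$. The constant $C$ may change between occurrences.

## II. ONLINE REGULARIZED LEARNING IN RKHS

### A. Reproducing Kernel Hilbert Space

The following assumption holds throughout.

*Assumption 1:* $K(x,x')=\int_{\mathbb R^d}e^{\mathrm i\langle\xi,x-x'\rangle}w(\xi)\,\mathrm d\xi$, where $w$ is an even probability density, bounded away from zero near the origin, and $\int e^{\kappa|\xi|}w(\xi)\,\mathrm d\xi<\infty$ for some $\kappa>0$.

Gaussian, inverse multiquadric and sinc kernels are examples. The RKHS $\mathscr H_K$ consists of the real functions $f(x)=\int e^{\mathrm i\langle\xi,x\rangle}u(\xi)\,\mathrm d\xi$ with $\|f\|_K^2=\int|u|^2/w<\infty$. With $K_x=K(x,\cdot)$, we have $f(x)=\langle f,K_x\rangle_K$ and $\|f\|_\infty\leq\|f\|_K$. Define
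$$\Sigma_\rho=\int K_x\otimes K_x\,\mathrm d\rho(x),\qquad N_\rho(t)=\#\{i:\lambda_i(\Sigma_\rho)>t\},$$
so that $\langle f,\Sigma_\rho f\rangle_K=\|f\|_\rho^2$.

### B. Problem Formulation

The unknown $f^\star\in\mathscr H_K$ is observed through
$$y(k)=f^\star(x(k))+v(k),\quad x(k)\in\mathscr X,\quad k\geq0.\tag{1}$$
Let $\mathcal F(k)=\sigma(x(i),v(i),i\leq k)$, with $\mathcal F(-1)$ trivial. All streams satisfy the next assumption, which permits feedback.

*Assumption 2:* $\mathbb E[v(k)|\mathcal F(k-1),x(k)]=0$ and $\mathbb E[v^2(k)|\mathcal F(k-1),x(k)]\leq\beta$ a.s., where $\beta>0$ is fixed.

Put $H_k=K_{x(k)}\otimes K_{x(k)}$ and
$$W(k,h)=\frac1h\sum_{j=k}^{k+h-1}\mathbb E[H_j|\mathcal F(k-1)].$$
Thus $W(k,h)=\Sigma_\rho$ for a random measure $\rho$, the average of the conditional input laws.

*Definition 1:* A *profile* is a positive nonincreasing sequence $\mu=(\mu_i)_{i\geq1}$ tending to zero. Write $N_\mu(t)=\#\{i:\mu_i>t\}$. A stream is *$\mu$-exciting* if, for some $c>0$,
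$$\sup_{h\geq1}\ \liminf_{k\to\infty}\ \mathbb P\{\lambda_i(W(k,h))\geq c\mu_i\}=1\quad\text{for every }i.$$
It is *uniformly $(\mu,c,h)$-exciting* if $\lambda_i(W(k,h))\geq c\mu_i$ a.s. for all $i$ and $k$.

*Remark 1:* The P.E. condition of [8] says that $\mu_i=\inf_k\lambda_i(\mathbb E W(k,h))$ is positive for some $h$ and all $i$. The weak dependence assumed there gives $\|W(k,h)-\mathbb EW(k,h)\|\to0$ in probability, so those streams are $\mu$-exciting. By the mean ergodic theorem, so is every stationary ergodic input whose marginal satisfies $\lambda_i(\Sigma_\rho)\geq\mu_i$ for all $i$.

### C. Learning Algorithms

The online regularized algorithm is
$$f_{k+1}=f_k-a(k)\big((f_k(x(k))-y(k))K_{x(k)}+\lambda(k)f_k\big),\tag{2}$$
with deterministic $f_0\in\mathscr H_K$ and the gains of [8].

*Condition 1:* The positive sequences $a(k)$ and $\lambda(k)$ decrease to zero, $\sum_ka(k)\lambda(k)=\infty$, and $a(k)=o(\lambda(k))$.

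We also use recursive least squares. With $V_k=I+\sum_{j<k}H_j$ and $\hat f_0=0$, it reads
$$\hat f_{k+1}=\hat f_k+(y(k)-\hat f_k(x(k)))V_{k+1}^{-1}K_{x(k)}.\tag{3}$$

## III. MAIN RESULTS

All proofs are given in Section IV. The first lemma converts a count of eigenvalues into a bound on every function.

*Lemma 1:* There is $C_*>0$, depending only on $K$, such that for every $\rho$, every $f\in\mathscr H_K$ and every $L\geq C_*$,
$$\|f\|_\infty\leq\exp\Big(1-\frac{N_\rho(e^{-L})}{C_*L^{d-1}}\Big)\max\{\|f\|_K,\ e^{2L}\|f\|_\rho\}.\tag{4}$$

**Theorem 1:** For a profile $\mu$, the following are equivalent.

(A) $\displaystyle\sup_{i\geq1}\frac{i}{\log^{d-1}(e+1/\mu_i)}=\infty$.

(B) For every $f^\star\in\mathscr H_K$, every $\mu$-exciting stream and all gains satisfying Condition 1, the algorithm (2) satisfies $\mathbb E\|f_k-f^\star\|_K^2\to0$.

(C) If $\inf_i\lambda_i(\Sigma_\rho)/\mu_i>0$, then no nonzero $f\in\mathscr H_K$ vanishes on the support of $\rho$.

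If (C) fails, then $f$ and $-f$ generate identical data under i.i.d. sampling from $\rho$. Hence (2) works for every profile under which any algorithm can be guaranteed to work.

*Remark 2:* For $d=1$ every profile satisfies (A). For the present kernels, this gives the conclusion of [8, Theorem 1] without its drift condition. For $d\geq2$, (A) fails exactly when $\mu_i=O(\exp(-b\,i^{1/(d-1)}))$ for some $b>0$.

In particular, the hypotheses of [8, Corollary 1] need strengthening. Take the Gaussian kernel and i.i.d. inputs uniform on $[-1,1]\times\{0\}$. Every $\lambda_i(\Sigma_\rho)$ is positive, yet $x_2K(x,0)$ is invisible. Requiring each covariance operator to be injective does not help. Mixing in the uniform law on the square with weight $2^{-k-2}$ at time $k$ makes them injective, with exponentially small drift, but with probability at least $1/2$ no input leaves the segment.

*Remark 3:* Finite smoothness cannot replace analyticity. Suppose that $\mathscr H_K$ is a Sobolev space, as for a Matérn kernel, and let $\rho'$ be the image of any $\rho$ under $x\mapsto x/2$. Extension followed by dilation gives a bounded operator $U$ with $\Sigma_\rho=U^*\Sigma_{\rho'}U$. Hence $\lambda_i(\Sigma_{\rho'})\geq\|U\|^{-2}\lambda_i(\Sigma_\rho)$, although a nonzero bump function vanishes on the support of $\rho'$. Thus (C) fails for every profile that some distribution meets.

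We next consider rates. Define
$$R_n(\mu,c,h)=\inf_{\tilde f}\ \sup\ \mathbb E\|\tilde f-f^\star\|_\infty^2.$$
The infimum is over all estimators using the first $n$ observations. The supremum is over $\|f^\star\|_K\leq1$ and all uniformly $(\mu,c,h)$-exciting streams.

**Theorem 2:** Suppose that $N_\mu(e^{-L})=L^{D+o(1)}$ as $L\to\infty$, where $d-1<D<d$. For every $h$ and all sufficiently small $c>0$,
$$R_n(\mu,c,h)=\exp\big(-(\log n)^{D-d+1+o(1)}\big).$$
For every $c>0$, the upper bound is attained by the average $n^{-1}\sum_{k<n}f_k$ of (2), with $a(k)=(k+1)^{-2/3}$ and $\lambda(k)=(k+1)^{-1/3}$.

At $D=d$, the leading constant of the counting function matters. Let $K(x,x')=\exp(-|x-x'|^2/(2\sigma^2))$. For $0<t<1$, define $\ell=\ell(t)>1$ by $\ell^\ell=1/t$. Then $\ell(t^u)\sim u\ell(t)$ as $t\to0$, for each $u>0$. The largest possible counting function is $(1+o(1))\ell(t)^d/d!$; see (8) below. For $0\leq g\leq1$, put
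$$\Theta_d(g)=\min_{0\leq s\leq1}\big[1-(1-gs)^d+(1-s)^d\big].\tag{5}$$
This is a continuous increasing bijection of $[0,1]$. Denote its inverse by $\gamma_d$. Minimization gives $\Theta_1(g)=g$ and, for $d\geq2$ and $g<1$,
$$\Theta_d(g)=1-\frac{(1-g)^d}{(1-g^{d/(d-1)})^{d-1}}.$$

**Theorem 3:** Let $K$ be Gaussian, and suppose that $N_\mu(t)\sim\theta\,\ell(t)^d/d!$ as $t\to0$, where $0<\theta<1$. For every $h$ and all sufficiently small $c>0$,
$$R_n(\mu,c,h)=n^{-\gamma_d(\theta)+o(1)}.$$
For every $c>0$, the upper bound is attained by (3), with its output clipped to $[-1,1]$.

The spectrum also controls the rate of each individual distribution. Let $R_n(\rho)$ be the corresponding minimax risk for i.i.d. inputs with law $\rho$ and independent $\mathcal N(0,\beta)$ noise. Set
$$\theta(\rho)=\liminf_{t\to0}\frac{d!\,N_\rho(t)}{\ell(t)^d},\qquad\gamma(\rho)=\liminf_{n\to\infty}\frac{\log(1/R_n(\rho))}{\log n}.$$

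**Corollary 1:** For the Gaussian kernel and every $\rho$,
$$\gamma_d(\theta(\rho))\leq\gamma(\rho)\leq\theta(\rho)^{1/d}.$$

*Remark 4:* A polynomial rate is therefore possible if and only if $\theta(\rho)>0$, and the rate $n^{-1+o(1)}$ is possible if and only if $\theta(\rho)=1$. For $d=1$ we have $\gamma(\rho)=\theta(\rho)$. No density or regularity of the support is assumed. Neither algorithm needs to know $\mu$, $c$ or $h$.

## IV. PROOFS OF MAIN RESULTS

We first prove four auxiliary lemmas. Let $\mathcal P_j$ be the real polynomials of total degree at most $j$, and let $Q(j)=\dim\mathcal P_j\sim j^d/d!$, with $Q(j)=0$ for $j<0$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and let $\nu$ be the product arcsine law on $\mathscr X$. Define $\nu_m$ by replacing the last factor of $\nu$ with the uniform law on the zeros of $T_m$. Gauss quadrature gives
$$\|q\|_{\nu_m}=\|q\|_\nu\quad\text{if the polynomial $q$ has degree less than $m$ in $x_d$}.\tag{6}$$

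*Lemma 2:* There is a continuous function $\chi\geq1$ on $\mathscr X$ such that $\chi F\in\mathscr H_K$ and $\|\chi F\|_K\leq C$ whenever $F$ is entire, real on $\mathbb R^d$, and $|F(z)|\leq\exp(|z|^{1/3})$ on $\mathbb C^d$.

*Proof.* Let $\chi$ be the Fourier transform of an even, nonnegative, nonzero bump function of Gevrey class two, supported in $|\xi|\leq r$. Then $|\chi(x)|\leq C\exp(-|x|^{1/2}/C)$ on $\mathbb R^d$. Choose $r$ so small that $\chi>0$ on $\mathscr X$ and $w$ is bounded below on $|\xi|\leq2r$, and scale $\chi$ so that $\chi\geq1$ on $\mathscr X$. The product $\chi F$ has exponential type less than $2r$ and uniformly bounded $L^2(\mathbb R^d)$ norm. By the Paley–Wiener theorem, its Fourier transform is supported in $|\xi|\leq2r$. Plancherel's identity finishes the proof. ∎

Define $\Gamma_j=\sup\{\|\chi q\|_K^2:q\in\mathcal P_j,\ \|q\|_\nu\leq1\}$. Expansion in Chebyshev polynomials bounds the sum of the absolute coefficients of such a $q$ by $C^{j+1}$. Hence Lemma 2 gives
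$$\log\Gamma_j=O(j\log j).\tag{7}$$

In statements specific to the Gaussian kernel, we take $\chi(x)=\exp((d-|x|^2)/(2\sigma^2))$ instead. Expanding $\exp(\langle x,x'\rangle/\sigma^2)$ shows that the functions $\chi x^\alpha$ form an orthogonal basis of $\mathscr H_K$, with squared norms $e^{d/\sigma^2}\sigma^{2|\alpha|}\alpha!$. If $\Pi_j$ is the orthogonal projection onto $\chi\mathcal P_j$, then
$$\log\Gamma_j\leq j\log j+O(j),\qquad\sup_{x\in\mathscr X}\|(I-\Pi_j)K_x\|_K^2\leq C^{j+1}/j!.\tag{8}$$
In particular, $\theta(\rho)\leq1=\theta(\nu)$.

*Lemma 3:* Let $d\geq2$ and $b>0$. There exist $\rho$, $c>0$ and a nonzero $f\in\mathscr H_K$ vanishing on the support of $\rho$, such that $\lambda_i(\Sigma_\rho)\geq c\exp(-b\,i^{1/(d-1)})$ for all $i$.

*Proof. Step 1: an entire map of slow growth.* In this step $|\cdot|$ is the maximum norm. Put $\delta=16^{1-d}$, $Pz=(z_2,\ldots,z_d,z_1)$ and
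$$G(z)=\delta Pz+(z_1^2,\ldots,z_{d-1}^2,0).$$
Solving successively for $z_1,\ldots,z_d$ shows that $G$ has a real polynomial inverse of degree $2^{d-1}$.

For $|z|\leq\delta$, the iterates satisfy $|G^n(z)|\leq(2\delta)^n|z|$. Consecutive terms of $(\delta P)^{-n}G^n(z)$ therefore differ by at most $\delta^{-1}(4\delta)^n|z|^2$. Their limit $\Phi$ is holomorphic, with $\Phi(z)=z+O(|z|^2)$ and $\Phi\circ G=\delta P\Phi$. Its local inverse $\Psi$ extends to $\mathbb C^d$ through
$$\Psi(z)=G^{-n}\big(\Psi((\delta P)^nz)\big),$$
and is real on $\mathbb R^d$. We can use an $n$ with $\delta^{-n}\leq C(1+|z|)$. Iterating $1+|G^{-1}(y)|\leq C(1+|y|)^{2^{d-1}}$ gives
$$\log(1+|\Psi(z)|)\leq C2^{(d-1)n}\leq C(1+|z|)^{1/4}.\tag{9}$$
By Cauchy's estimate, the first derivatives obey the same bound.

Let $M(y)=\max_{j<d}|y_j|$. If $M(y)\geq\max\{2,|y_d|\}$, then $M(G(y))\geq\frac32M(y)$ and $|G(y)_d|\leq\delta M(y)$. The same hypothesis then holds for $G(y)$, so the orbit of $y$ is unbounded. Since $G^n(\Psi(z))\to0$, we conclude that
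$$|\Psi_d(z)|\leq2\quad\Longrightarrow\quad\max_j|\Psi_j(z)|\leq2.\tag{10}$$

*Step 2: the measure.* Fix $s\in(0,1)$ so small that $\Phi(s\mathscr X)\subset\mathscr X$ and $\Psi\circ\Phi$ is the identity on $s\mathscr X$. For an integer $m\geq1$, let $\rho$ be the image of $\nu_m$ under $y\mapsto\Phi(sy)$, and put $Z=T_m(\Psi_d/s)$. By (9) and Lemma 2, $f=\chi Z$ is a nonzero element of $\mathscr H_K$. It vanishes on the support of $\rho$.

*Step 3: the eigenvalues.* We use Hörmander's theorem [17, Theorem 4.4.2]: if $\phi$ is plurisubharmonic on $\mathbb C^d$ and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\phi}<\infty$, then $\bar\partial u=\omega$ has a solution with
$$\int|u|^2e^{-\phi}(1+|z|^2)^{-2}\leq\int|\omega|^2e^{-\phi}.$$
We take $\phi=|z|^{1/3}$ and the solution of least weighted norm, which is linear in $\omega$.

Let $q$ be a real polynomial of degree at most $j$ in each of $x_1,\ldots,x_{d-1}$ and less than $m$ in $x_d$. Fix a smooth function $\zeta$ on $\mathbb C$, equal to one on the unit disc and supported in the disc of radius two. Put
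$$q_0=\zeta(\Psi_d)\,q(\Psi/s),\qquad\omega=\bar\partial q_0/Z,$$
with $\omega=0$ near $\{Z=0\}$. The form $\omega$ is smooth and $\bar\partial$-closed. It is supported in $\{1\leq|\Psi_d|\leq2\}$, where $|Z|$ is bounded below.

By (10), $|q(\Psi/s)|\leq C_mC_1^j\|q\|_\nu$ wherever $|\Psi_d|\leq2$. Here $C_1>1$ is independent of $m$ and $j$, and $C_m$ denotes constants independent of $j$. By (9) and Hörmander's theorem, the entire function $\tilde q=q_0-Zu$ satisfies
$$\Big(\int|\tilde q|^2e^{-2\phi}\Big)^{1/2}\leq C_mC_1^j\|q\|_\nu.$$
The mean value inequality on unit balls gives $|\tilde q|\leq C_mC_1^j\|q\|_\nu e^{\phi}$. Since $u$ is holomorphic near $\{Z=0\}$, we have $\tilde q=q(\Psi/s)$ on that set. Averaging $\tilde q(z)$ with $\overline{\tilde q(\bar z)}$ makes it real on $\mathbb R^d$ and preserves its values on the support of $\rho$. Lemma 2 and (6) now give
$$\|\chi\tilde q\|_K\leq C_mC_1^j\|q\|_\nu,\qquad\|\chi\tilde q\|_\rho\geq\|q\|_\nu.$$
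The map $q\mapsto\chi\tilde q$ is linear on a space of dimension $m(j+1)^{d-1}$. The min-max principle, with $j=\lfloor(i/m)^{1/(d-1)}\rfloor$, yields
$$\lambda_i(\Sigma_\rho)\geq C_m^{-2}\exp\big(-2(i/m)^{1/(d-1)}\log C_1\big).$$
It remains to take $m$ large. ∎

*Lemma 4:* Let $\rho_{m,\delta}=(1-\delta)\nu_m+\delta\nu$, where $0<\delta\leq1/2$, and let $j,j'\geq0$ be integers. For either choice of $\chi$, the covariance operator of $\rho_{m,\delta}$ has

(i) at least $Q(j)-Q(j-m)$ eigenvalues of size at least $(2\Gamma_j)^{-1}$;

(ii) at least $Q(j)-Q(j-m)+Q(j'-m)$ eigenvalues of size at least $(4\Gamma_j+8\Gamma_{j'}/\delta)^{-1}$.

*Proof.* Write $\rho=\rho_{m,\delta}$. Consider $q=r+r'$, where $r\in\mathcal P_j$ has degree less than $m$ in $x_d$, and $r'\in\mathcal P_{j'}$ is divisible by $T_m(x_d)$. These polynomials form a space of the dimension stated in (ii). By (6),
$$\|r\|_\nu^2=\|q\|_{\nu_m}^2\leq2\|q\|_\rho^2,\qquad\|r'\|_\nu^2\leq2\|q\|_\nu^2+2\|r\|_\nu^2\leq4\delta^{-1}\|q\|_\rho^2.$$
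Thus $\|\chi q\|_K^2\leq(4\Gamma_j+8\Gamma_{j'}/\delta)\|\chi q\|_\rho^2$, and the min-max principle gives (ii). For (i), take $r'=0$ and use the first inequality alone. ∎

*Lemma 5:* Let $K$ be Gaussian, and fix $0<g<1$ and $u\geq1$. Suppose that $\|f\|_K\leq1$, $\|f\|_\rho^2\leq\varepsilon$ and $\|f\|_\infty^2\geq\varepsilon^g$. Then, uniformly in $f$ and $\rho$ as $\varepsilon\to0$,
$$N_\rho(\varepsilon^u)\leq\big(u^d-(u-g)^d+(u-1)^d+o(1)\big)\,\ell(\varepsilon)^d/d!.$$

*Proof.* Write $\ell=\ell(\varepsilon)$, so that $\varepsilon=\ell^{-\ell}$. Fix $\eta\in(0,1)$ and an integer $k\geq1$. Put
$$t_0=u\ell,\quad\tau=\lceil\eta\ell\rceil,\quad t_1=t_0+\tau,\quad J_i=\lceil(u+2)\ell\rceil+i\tau\quad(0\leq i\leq k).$$
Implicit constants may depend on $K,g,u,\eta,k$. We write $X\lesssim Y$ for $X\leq e^{O(\ell)}Y$, and $X\asymp Y$ if this holds in both directions. Determinants of quadratic forms are taken in the monomial basis.

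*Step 1: reduction to polynomials.* For $q=\sum c_\alpha x^\alpha$, define
$$A(q)=\sum\ell^{|\alpha|}c_\alpha^2,\qquad B(q)=\sum c_\alpha^2.$$
For polynomials of degree $O(\ell)$,
$$\|\chi q\|_K^2\asymp A(q),\quad\|q\|_\infty^2\lesssim B(q),\quad A(pq)\asymp A(p)A(q),\quad B(pq)\asymp B(p)B(q).\tag{11}$$
The first relation follows from $e^{-d\ell}\ell^{|\alpha|}\leq\alpha!\leq(C\ell)^{|\alpha|}$, and the second from Cauchy–Schwarz. The last follows from Gelfond's inequality [18, Lemma 1.6.11]: the largest absolute coefficient is multiplicative up to a factor $2^{\pm e}$, where $e$ is the sum of the partial degrees of the product. Dilation then gives the relation for $A$.

Write $\Pi_{J_0}f=\chi F$. By (8), $\|f-\chi F\|_\infty^2\leq\varepsilon^{u+1}$ for small $\varepsilon$. Hence $A(F)\lesssim1$, $\|F\|_\rho^2\lesssim\varepsilon$ and $\varepsilon^g\lesssim B(F)$. Multiplying $F$ by a scalar of size at most $e^{O(\ell)}$, we arrange that
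$$B(F)=\varepsilon^g,\qquad A(F)\lesssim1,\qquad\|F\|_\rho^2\lesssim\varepsilon.\tag{12}$$
On $\mathcal V=\mathcal P_{J_0+J_k}$, define quadratic forms $E_i$ and functions $I_i$ by
$$E_i(q)=\min_{p\in\mathcal P_{J_i}}[B(q-pF)+\varepsilon B(p)],\qquad I_i(t)=\log\frac{\det(\ell^{-t}A+E_i)}{\det(\ell^{-t}A)}.$$
By (11)-(12), $\|\chi q\|_\rho^2\lesssim E_i(q)\leq B(q)$.

Let $N=N_\rho(\varepsilon^u)$ and $\Pi=\Pi_{J_0+J_k}$. By (8), $\Sigma_\rho\preceq2\Pi\Sigma_\rho\Pi+2\varepsilon^{u+1}I$. So at least $N$ eigenvalues $z$ of $E_i$ relative to $A$ satisfy $\ell^{t_0}z\geq e^{-O(\ell)}$. Since $I_i(t)=\sum_z\log(1+\ell^tz)$,
$$I_i(t_1)-I_i(t_0)\geq N(\tau\log\ell-O(\ell)).\tag{13}$$

*Step 2: a determinant identity.* Define
$$S_t(q)=\min_{q'}[\ell^{-t}A(q')+B(q-q')]=\sum\frac{c_\alpha^2}{1+\ell^{t-|\alpha|}},\qquad\Lambda(t)=\log\ell\sum_{\alpha\in\mathbb N_0^d}(t-|\alpha|)_+.$$
The minimizing $q'$ has degree at most $\deg q$. For $t\in\{t_0,t_1\}$, put
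$$M_t(p)=\varepsilon^{-g}S_t(pF)+\varepsilon^{1-g}B(p),\qquad M_t^0(p)=S_{t-g\ell}(p)+\varepsilon^{1-g}B(p).$$
If $p'$ is the minimizer in $S_{t-g\ell}(p)$, then choosing $q'=p'F$ in $S_t(pF)$ and using (11)-(12) gives
$$M_t\lesssim M_t^0.\tag{14}$$
Compute the determinant of $\ell^{-t}A(q)+B(q-pF)+\varepsilon B(p)$ on $\mathcal V\times\mathcal P_{J_i}$ using each of its two Schur complements. This gives
$$\det\nolimits_{\mathcal V}(\ell^{-t}A+E_i)\,\det\nolimits_{\mathcal P_{J_i}}\big(\varepsilon^{-g}B(\cdot\,F)+\varepsilon^{1-g}B\big)=\det\nolimits_{\mathcal V}(\ell^{-t}A+B)\,\det\nolimits_{\mathcal P_{J_i}}M_t.$$
The second form on the left is $\asymp B$, so its log-determinant is $O(\ell^{d+1})$. The form $M_t^0$ is diagonal, and the logarithm of its entry at $\alpha$ is
$$-\big[(t-g\ell-|\alpha|)_+-(t-\ell-|\alpha|)_+\big]\log\ell+O(1).$$
Define $\Xi(t)=\Lambda(t)-\Lambda(t-g\ell)+\Lambda(t-\ell)$, and let $\Delta_i(t)=\log(\det M_t/\det M_t^0)$, computed on $\mathcal P_{J_i}$. As $t\leq J_0$, we obtain
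$$I_i(t)=\Xi(t)+\Delta_i(t)+O(\ell^{d+1}).\tag{15}$$

*Step 3: a shift.* The definitions give
$$M_{t_1}(x_1^\tau p)=M_{t_0}(p),\qquad M^0_{t_1}(x_1^\tau p)=M^0_{t_0}(p).$$
Choose an $M^0_{t_1}$-orthonormal basis of $\mathcal P_{J_{i+1}}$ that extends one of $x_1^\tau\mathcal P_{J_i}$. In this basis, the diagonal entries of $M_{t_1}$ are at most $e^{O(\ell)}$ by (14). The determinant inequalities of Fischer and Hadamard therefore yield
$$\Delta_{i+1}(t_1)\leq\Delta_i(t_0)+O(\ell^{d+1}).$$
By (15), $I_{i+1}(t_1)-I_i(t_0)\leq\Xi(t_1)-\Xi(t_0)+O(\ell^{d+1})$. Sum this over $0\leq i<k$, and use (13) for $1\leq i\leq k$. Since $I_k(t_0)\geq0$ and $I_0(t_0)\leq\Lambda(t_0)+O(\ell^d)$,
$$kN(\tau\log\ell-O(\ell))\leq k\big(\Xi(t_1)-\Xi(t_0)\big)+\Lambda(t_0)+O(\ell^{d+1}).$$
Uniformly for bounded $x\geq0$, we have $\Lambda(x\ell)=(x^{d+1}/(d+1)!+o(1))\,\ell^{d+1}\log\ell$. Therefore
$$\frac{d!\,N}{\ell^d}\leq\frac1\eta\int_u^{u+\eta}\big[x^d-(x-g)^d+(x-1)^d\big]\mathrm dx+\frac{u^{d+1}}{k\eta}+o(1).$$
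Let $\varepsilon\to0$, then $k\to\infty$, and finally $\eta\to0$. ∎

**Proof of Lemma 1.** Assume $f\neq0$ and normalize the maximum in (4) to one. Put $M=1+\log(1/\|f\|_\infty)\geq1$. We must prove that $N_\rho(e^{-L})\leq C_*ML^{d-1}$.

Let $\mathbb D(z,r)$ be the closed polydisc with center $z$ and radius $r$. By Assumption 1 and Cauchy–Schwarz, there are $r>0$ and $C_0\geq1$ such that every $q\in\mathscr H_K$ is holomorphic and bounded by $C_0\|q\|_K$ on each $\mathbb D(x,2r)$, $x\in\mathscr X$.

Put $F=f/C_0$ and $m(x)=\max_{\mathbb D(x,r/4)}|F|$. The three circles theorem, with radii $r/4$, $r/2$ and $r$, gives $m(x')\leq m(x)^{1/2}$ whenever $|x-x'|\leq r/4$. A chain of bounded length to a point maximizing $|f|$ shows that $m(x)\geq e^{-CM}$ throughout $\mathscr X$. Cover $\mathscr X$ by a fixed finite family of polydiscs $\mathbb D(x,r/4)$. Each is contained in some $\mathbb D(z,r/2)$ with $|F(z)|\geq e^{-CM}$ and $\mathbb D(z,r)\subset\mathbb D(x,2r)$.

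Fix one of them, and rescale $\mathbb D(z,r)$ to the unit polydisc. Let $\|\cdot\|$ be the norm of its Hardy space, in which the monomials are orthonormal. Let $\mathcal Q$ be the complex polynomials of degree at most $J=\lceil5L\rceil$. On the polydisc of radius $1/2$, Cauchy–Schwarz gives
$$|q|\leq C\|q\|,\qquad\text{and}\qquad|q|\leq C(2/3)^J\|q\|\leq Ce^{-2L}\|q\|\ \text{ if }q\perp\mathcal Q.\tag{16}$$

Let $T:\mathcal Q\to\mathcal Q$ be multiplication by $F$ followed by orthogonal projection. It is a contraction. It is also triangular when the monomials are ordered by degree, with every diagonal entry equal to $F(0)$. Thus $|\det T|\geq\exp(-CM\dim\mathcal Q)$. Consequently, at most
$$CM\dim\mathcal Q/L\leq CML^{d-1}$$
singular values of $T$ are smaller than $e^{-L}$.

Let $\mathcal E$ be the sum of $\mathcal Q^\perp$ and the span of the left singular vectors belonging to the other singular values. For $q\in\mathcal E$, there is $p\in\mathcal Q$ with $\|p\|\leq e^L\|q\|$ and $q-Fp\perp\mathcal Q$. Since $\|q-Fp\|\leq2e^L\|q\|$, (16) yields
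$$|q|\leq C(e^L|F|+e^{-L})\|q\|$$
on the polydisc of radius $1/2$.

Require $q\in\mathscr H_K$ to lie in $\mathcal E$ for every member of the cover. This imposes at most $CML^{d-1}$ real linear conditions. Because $\|F\|_\rho\leq e^{-2L}$, such $q$ satisfy $\|q\|_\rho^2\leq Ce^{-2L}\|q\|_K^2\leq e^{-L}\|q\|_K^2$, provided that $C_*$ is large. The min-max principle completes the proof. ∎

**Proof of Theorem 1.** We have already observed that (B) implies (C). If (A) fails, then $d\geq2$ and $\mu_i\leq C\exp(-b\,i^{1/(d-1)})$ for some $b>0$, so (C) fails by Lemma 3. It remains to prove that (A) implies (B).

Put $e_k=f_k-f^\star$, $U_k=\mathbb E\|e_k\|_K^2$ and $b(k)=a(k)\lambda(k)$. Expanding (2) and using Assumption 2 gives
$$U_{k+1}\leq U_k-2a(k)\mathbb E[e_k(x(k))^2]-2b(k)\big(U_k+\mathbb E\langle e_k,f^\star\rangle_K\big)+Ca^2(k)(1+U_k).$$
Since $a^2(k)=o(b(k))$, eventually $U_{k+1}\leq(1-b(k)/2)U_k+Cb(k)$. Hence $U_k$ is bounded, and $\mathbb E\|e_{k+1}-e_k\|_K^2\leq Ca^2(k)$.

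Sum over the times $k\leq j<k+h$, replacing $e_j,a(j),b(j)$ by their values at $k$. As $e_k$ is $\mathcal F(k-1)$-measurable,
$$\begin{aligned}U_{k+h}\leq{}&U_k-2ha(k)\mathbb E\langle e_k,W(k,h)e_k\rangle_K\\&-2hb(k)\big(U_k+\mathbb E\langle e_k,f^\star\rangle_K\big)+C_h(a^2(k)+s_k),\end{aligned}\tag{17}$$
where $s_k=a(k)-a(k+h)+b(k)-b(k+h)$ is nonnegative and summable.

Fix $\varepsilon>0$. Approximating $f^\star$ by a finite combination of kernel sections gives
$$|\langle e,f^\star\rangle_K|\leq\varepsilon\|e\|_K+C_\varepsilon\|e\|_\infty,\qquad e\in\mathscr H_K.$$
By (A), there is an $i$ such that $L=\log(2/(c\mu_i))\geq C_*$ and $C_\varepsilon\exp(1-i/(C_*L^{d-1}))\leq\varepsilon$. Choose $h$ so that the event $\{\lambda_i(W(k,h))\geq c\mu_i\}$ has probability at least $1-\varepsilon^2$ for all large $k$. On that event, Lemma 1 gives
$$|\langle e_k,f^\star\rangle_K|\leq2\varepsilon\|e_k\|_K+\varepsilon e^{2L}\langle e_k,W(k,h)e_k\rangle_K^{1/2}.$$
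The complementary event contributes at most $\varepsilon\|f^\star\|_KU_k^{1/2}$ to the expectation. Young's inequality now yields
$$b(k)\mathbb E|\langle e_k,f^\star\rangle_K|\leq a(k)\mathbb E\langle e_k,W(k,h)e_k\rangle_K+b(k)\big(C\varepsilon+\varepsilon^2e^{4L}\lambda(k)\big),$$
with $C$ independent of $\varepsilon$ and $h$. By (17),
$$U_{k+h}\leq(1-2hb(k))U_k+2hb(k)(C\varepsilon+o(1))+C_hs_k.$$
By monotonicity, $\sum b(k)$ diverges along each residue class modulo $h$. Iterating gives $\limsup_kU_k\leq C\varepsilon$, and $\varepsilon$ was arbitrary. ∎

For the lower bounds we use the two-point inequality [19, Theorem 2.2]: between two laws with Kullback–Leibler divergence $\alpha$, every test has maximal error probability at least $e^{-\alpha}/4$. Applied to $f^\star=\pm f$, it gives
$$R_n(\rho)\geq\tfrac14\|f\|_\infty^2\exp(-2n\|f\|_\rho^2/\beta),\qquad\|f\|_K\leq1.\tag{18}$$
We shall construct measures $\rho_n$ such that, for some $t_*>0$ and $n_*$,
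$$N_{\rho_n}(t)\geq N_\mu(t)\quad\text{for all }0<t\leq t_*,\ n\geq n_*.\tag{19}$$
Then $\lambda_i(\Sigma_{\rho_n})\geq\min\{\mu_i,t_*\}$. Hence $R_n(\mu,c,h)\geq R_n(\rho_n)$ for $n\geq n_*$ whenever $c\leq\min\{1,t_*/\mu_1\}$.

**Proof of Theorem 2.** For the stated gains, $b(k)=1/(k+1)$. The constants in (17) are uniform over streams and over $\|f^\star\|_K\leq1$. Summation gives
$$\frac1n\sum_{k<n}\mathbb E\langle e_k,W(k,h)e_k\rangle_K\leq C_hn^{-1/3}\log n.$$
Apply Lemma 1 to each $e_k$ with $L=(\log n)/16$. Then $e^{4L}=n^{1/4}$, and $W(k,h)$ has at least $N_\mu(e^{-L}/c)=L^{D+o(1)}$ eigenvalues above $e^{-L}$. Therefore
$$\frac1n\sum_{k<n}\mathbb E\|e_k\|_\infty^2\leq C_h\exp(-L^{D-d+1+o(1)}).$$
Convexity proves the upper bound.

For the lower bound, fix $b\in(D-d+1,1)$. Choose $\eta>0$ with $b<1-\eta$ and $D'=b+(d-1)(1-\eta)>D$. Let $m=\lceil(\log n)^b\rceil$ and $\rho_n=\rho_{m,1/n}$. Given a large $L$, put $j=\lfloor L^{1-\eta}\rfloor$, so that $\log\Gamma_j=o(L)$ by (7).

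If $L\geq2\log n$, Lemma 4(ii) with $j'=j$ gives $N_{\rho_n}(e^{-L})\geq Q(j)\geq L^{D'}/C$. If $L<2\log n$, then $m\geq(L/2)^b$, and Lemma 4(i) gives
$$N_{\rho_n}(e^{-L})\geq\min\{m,j\}\,j^{d-1}/C\geq L^{D'}/C.$$
Thus (19) holds. The function $f=\Gamma_m^{-1/2}\chi T_m(x_d)$ satisfies $\|f\|_K\leq1$, $\|f\|_{\rho_n}^2\leq1/n$ and $\|f\|_\infty^2\geq1/\Gamma_m$. By (7) and (18), the risk is at least $\exp(-(\log n)^{b+o(1)})$.

Finally, $c$ can be chosen independently of $b$. For each fixed $i$, Lemma 4(i) bounds $\lambda_i(\Sigma_{\rho_n})$ from below as $m\to\infty$ by $(2\Gamma_j)^{-1}$, where $j$ is the least integer with $Q(j)\geq i$. By (7) and $D<d$, this is at least $c_0\mu_i$ for some $c_0\in(0,1]$ independent of $i$ and $b$. Use this for the finitely many $i$ with $\mu_i>t_*$, and use (19) for the rest. The lower bound thus holds for every $c\leq c_0$, and we may let $b\downarrow D-d+1$. ∎

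**Proof of Theorem 3.** *Upper bound.* We use only $\liminf_{t\to0}d!\,N_\mu(t)/\ell(t)^d\geq\theta$, with $0<\theta\leq1$. Fix $0<g<\gamma_d(\theta)$. Let $s>0$ attain the minimum in (5), and put $u=1/s$. If $\lambda_i(\Sigma_\rho)\geq c\mu_i$ for all $i$, then
$$N_\rho(\varepsilon^u)\geq(\theta-o(1))\,u^d\ell(\varepsilon)^d/d!.$$
Since $\Theta_d(g)<\theta$, Lemma 5 shows that, for all small $\varepsilon$ and all such $\rho$,
$$\|f\|_K\leq1,\quad\|f\|_\rho^2\leq\varepsilon\quad\Longrightarrow\quad\|f\|_\infty^2\leq\varepsilon^g.\tag{20}$$

Let $\omega_j=\langle K_{x(j)},V_{j+1}^{-1}K_{x(j)}\rangle_K=1-\det V_j/\det V_{j+1}$. Truncating at degree $\lceil C\log n\rceil$ in (8) gives the deterministic bound
$$\sum_{j<n}\omega_j\leq\log\det V_n\leq B_n:=C\log^{d+1}n.$$
We follow the least squares argument of Lai and Wei [16]. For $Y_n=\sum_{j<n}v(j)K_{x(j)}$, Assumption 2 and $V_{j+1}\succeq V_j$ give
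$$\mathbb E\langle Y_{j+1},V_{j+1}^{-1}Y_{j+1}\rangle_K\leq\mathbb E\langle Y_j,V_j^{-1}Y_j\rangle_K+\beta\,\mathbb E\omega_j.$$
The error of (3) is $\hat e_n=V_n^{-1}(Y_n-f^\star)$, so
$$\mathbb E\langle\hat e_n,V_n\hat e_n\rangle_K\leq2\beta B_n+2.\tag{21}$$

For multiples $k$ of $h$ with $k+h\leq n$, put
$$Z_k=\frac1h\sum_{j=k}^{k+h-1}\operatorname{tr}(V_k^{-1}H_j)\in[0,1],\qquad z_k=\mathbb E[Z_k|\mathcal F(k-1)]=\operatorname{tr}(V_k^{-1}W(k,h)).$$
Within a block $V_{j+1}\preceq(1+h)V_k$, so $\sum_kZ_k\leq2B_n$. The inequality $e^{-x}\leq1-x/2$ on $[0,1]$ and successive conditioning give $\mathbb E\exp(\sum_k(z_k/2-Z_k))\leq1$. Therefore, with probability at least $1-1/n$, some block satisfies
$$z_k\leq\varepsilon_n:=\frac{4B_n+2\log n}{\lfloor n/h\rfloor}=n^{-1+o(1)}.$$
For that block, $W(k,h)\preceq\varepsilon_nV_k\preceq\varepsilon_nV_n$. Since $V_n\succeq I$, (20) gives $\|\hat e_n\|_\infty^2\leq\varepsilon_n^g\langle\hat e_n,V_n\hat e_n\rangle_K$. Clipping does not increase the error and bounds it by two. By (21), the risk is at most $\varepsilon_n^g(2\beta B_n+2)+4/n=n^{-g+o(1)}$. Let $g\uparrow\gamma_d(\theta)$.

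*Lower bound.* Fix $g\in(\gamma_d(\theta),1)$. Put $m=\lceil g\ell(1/n)\rceil$, $\delta=n^{g-1}$ and $\rho_n=\rho_{m,\delta}$. Suppose that (19) fails. Then $N_{\rho_n}(t)<N_\mu(t)$ along a sequence with $n\to\infty$ and $t\to0$. We may assume that $\log(1/t)/\log n\to u\in[0,\infty]$, and hence that $\ell(t)/\ell(1/n)\to u$.

For small $\eta>0$, take $j=\lfloor(1-\eta)\ell(t)\rfloor$. By (8), $\Gamma_j=o(1/t)$. If $u\leq1$, apply Lemma 4(i) and let $\eta\to0$ to obtain
$$\liminf d!\,N_{\rho_n}(t)/\ell(t)^d\geq1-(1-g)^d.$$
If $u>1$, take $j'=\lfloor(1-\eta)(1-(1-g)/u)\ell(t)\rfloor$, with $1/\infty=0$. Then $\Gamma_{j'}/\delta=o(1/t)$, and Lemma 4(ii) gives in the same way
$$\liminf d!\,N_{\rho_n}(t)/\ell(t)^d\geq1-(1-g/u)^d+(1-1/u)^d.$$
Both bounds are at least $\Theta_d(g)>\theta$, a contradiction. So (19) holds.

As in the proof of Theorem 2, $c$ can be chosen independently of $g$. Indeed, (8) and $\theta<1$ give $(2\Gamma_j)^{-1}\geq c_0\mu_i$ for the least $j$ with $Q(j)\geq i$, and this handles the finitely many $i$ with $\mu_i>t_*$.

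By (8), $\Gamma_m\leq n^{g+o(1)}$. Hence $f=\max\{\Gamma_m,n^g\}^{-1/2}\chi T_m(x_d)$ satisfies
$$\|f\|_K\leq1,\qquad\|f\|_{\rho_n}^2\leq C/n,\qquad\|f\|_\infty^2\geq n^{-g-o(1)}.$$
Apply (18) and let $g\downarrow\gamma_d(\theta)$. ∎

**Proof of Corollary 1.** The first inequality is trivial if $\theta(\rho)=0$. Otherwise it follows from the upper bound just proved, with $\mu_i=\lambda_i(\Sigma_\rho)$ and $c=h=1$.

For the second, fix $g>\theta(\rho)^{1/d}$ and put $j=\lfloor g\ell(t)\rfloor$. Along a sequence $t\to0$, we have $N_\rho(t)<Q(j)$. By the min-max principle, there is $f=\chi q$ with $q\in\mathcal P_j$, $\|f\|_K=1$ and $\|f\|_\rho^2\leq t$. By (8), $\|f\|_\infty^2\geq\|q\|_\nu^2\geq1/\Gamma_j\geq t^{g+o(1)}$. Taking $n=\lfloor1/t\rfloor$ in (18) gives $\gamma(\rho)\leq g$. ∎

## V. CONCLUSION

For the analytic kernels considered here, persistence of excitation can be stated through eigenvalues alone. Lower bounds $\mu_i$ guarantee learning exactly when $i/\log^{d-1}(1/\mu_i)$ is unbounded, and the online regularized algorithm then needs no condition on mixing, drift or feedback. The same bounds determine minimax rates, with an explicit exponent for the Gaussian kernel. That exponent is attained by recursive least squares. Whether the scalar-gain algorithm (2) can also attain it remains open.
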